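\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{When rare vertex covers are replica symmetric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restart strategies for vertex cover rely on the exponentially small probability
that a sparse random graph has an unusually small cover. Montanari and Zecchina
predicted its rate by a replica symmetric calculation. For every mean degree $c$
and every positive tilt, we prove that the prediction is exact if and only if an
explicit functional, the complexity of survey propagation, is nowhere positive.
For $G(N,c/N)$ this gives the whole small-cover tail when $c\le e$. For
$e<c\le 11.7$ the formula is exact up to an explicit stability line and wrong
beyond it. For large $c$ it gives the exact rate for all independent set
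densities between $(2+\varepsilon)\log c/c$ and $1$. Where the criterion fails we
prove a strict inequality, but do not compute the rate.
\end{abstract}

\maketitle

The statistical mechanics of disordered systems describes a random optimization
problem through its typical ground state energy. A search algorithm which is
restarted exponentially many times needs more, because it generates sub-problems
whose energy is far below the typical value. Montanari and Zecchina \cite{MZ}
identified these static rare events as one of the two mechanisms by which
restarts speed up backtracking. For vertex cover (VC) on random graphs they
estimated their probability with the replica method, assuming replica symmetry.

In this letter we determine exactly when that estimate is right. The answer is
one variational criterion, valid at all mean degrees. We then evaluate the
criterion at small and at large degree. It shows in particular that sufficiently
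rare instances can be replica symmetric at degrees where those close to typical
are not.

The typical problem has a long history. For mean degree $c\le e$, leaf removal
\cite{KS} confirms the replica symmetric value of Weigt and Hartmann \cite{WH}.
For large $c$ the independence ratio is $(2+o(1))\log c/c$ \cite{Fr}. For random
regular graphs the one-step replica symmetry breaking value was proved at large
degree by Ding, Sly and Sun \cite{DSS}, and a recent preprint reaches all degrees
$d\ge20$ \cite{d20}. Less is known about rare instances. Interpolation gives the
existence of limits and some large deviation principles \cite{BGT}, without
formulas. Rivoire \cite{Riv} studied the VC rate function and its replica
symmetry breaking by the non-rigorous cavity method. Rigorous ground state large
deviations are available for mean-field spin glasses \cite{CGKLM}. We know of no
earlier proof of the formula of Ref.~\cite{MZ}. The closest result in spirit is
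the variational characterization of the condensation threshold in
Ref.~\cite{CKPZ}, which concerns typical instances and plants a single
configuration. Here we have to plant a whole cluster of ground states.

Our argument has three parts.

{\bf (I)} If competing clusters have positive complexity, an interpolation in the
manner of Ref.~\cite{Interp} gives a bound strictly below the replica symmetric
one.

{\bf (II)} In the other direction we plant a cluster, encoded as in
Ref.~\cite{DSS}. This reproduces the formula provided the graph determines the
cluster up to sub-extensive entropy. We are free to plant it in a spatially
coupled graph, a proof device taken from Ref.~\cite{Coupling}.

{\bf (III)} If the complexity is nowhere positive, survey propagation \cite{SP}
recovers the cluster in the coupled graph. The proof adapts the shift argument
for threshold saturation of codes \cite{Sat}.

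Let us state the results. A vertex cover is the complement of an independent set.
A graph $G$ on $N$ vertices can therefore be covered with $xN$ marks exactly when
its independence number satisfies $\alpha(G)\ge(1-x)N$. Fix $c>0$ and a tilt
$\omega>0$, and put $\lambda=e^\omega$, $\kappa=1-1/\lambda$. Let $y>0$ be the
unique solution of
\begin{equation}
c=y+\frac{y(e^y-1)}{\lambda}.
\label{y}
\end{equation}
Set $z=1+(\lambda-1)e^{-y}$ and $Q=y/c=\lambda e^{-y}/z$. The replica symmetric
free energy, density and rate are
\begin{equation}
\Phi=\log z+\frac c2\,\kappa Q^2,\qquad
\rho=Q+\frac{cQ^2}{2\lambda},\qquad \psi=\omega\rho-\Phi .
\label{RS}
\end{equation}
The expression for $\Phi$, with $y=cQ$, is stationary in $Q$. Hence
$\partial_\omega\Phi=\rho$ and $\partial_c\Phi=-\kappa Q^2/2$.

Let $\cM$ be the set of probability measures on $[0,1]$ with mean $Q$. Given
$\pi\in\cM$, let $\eta,\eta',\eta_1,\eta_2,\dots$ be independent samples from
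$\pi$, and let $D$ be an independent Poisson($c$) variable. Put
$P=\prod_{i\le D}(1-\eta_i)$, $Z=1+(\lambda-1)P$ and $\Lambda(x)=x\log x$. The
{\it complexity} and the {\it survey propagation map} $T:\cM\to\cM$ are defined
by
\begin{align}
\Sigma(\pi)&=\frac1z\,\E\Lambda(Z)-\frac c2\,\E\Lambda(1-\kappa\eta\eta')
-\omega\rho,\label{Sigma}\\
\int h\,d(T\pi)&=\frac1z\,\E\big[Z\,h(\lambda P/Z)\big].\label{T}
\end{align}
The measure $\pi_*=(1-Q)\delta_0+Q\delta_1$ is a fixed point of $T$, and
$\Sigma(\pi_*)=0$.

Write $\Phi_N=N^{-1}\log\E\lambda^{\alpha(G)}$ for $G=G(N,c/N)$. To treat also
the uniform graph $G_{N,L}$ with $L$ edges, put $\bar c=c(1-\kappa Q^2)$ and
$J=\frac12[\bar c\log(\bar c/c)-\bar c+c]$.

\medskip\noindent{\bf Theorem 1.} {\it For every $c>0$ and $\omega>0$ the
following are equivalent.
\begin{itemize}
\item[(i)] $\Sigma(\pi)\le0$ for all $\pi\in\cM$.
\item[(ii)] $\Sigma(\pi)\le0$ for all fixed points $\pi\in\cM$ of $T$.
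\item[(iii)] $\Phi_N\to\Phi$.
\item[(iv)] $-N^{-1}\log\Prob\{\alpha(G(N,c/N))\ge\rho N\}\to\psi$.
\item[(v)] $N^{-1}\log\E\lambda^{\alpha(G_{N,L})}\to\Phi+J$ when $2L/N\to\bar c$.
\end{itemize}
If they fail, then $\limsup\Phi_N<\Phi$.}
\medskip

Statement (v) is the prediction of Ref.~\cite{MZ}. Their $\phi(\omega)$ at
connectivity $\bar c$ equals $\omega-\Phi-J$, with $F_Q=c/\bar c$. (Their
equation for $Q$ should be read as $Q^{-1}=1+e^{-\omega}(e^y-1)$; the preprint
has a sign misprint.) We call $(c,\omega)$ {\it replica symmetric} (RS) when
(i)--(v) hold.

\medskip\noindent{\bf Theorem 2.} {\it
\begin{itemize}
\item[(a)] If $y^2>\lambda$, then $(c,\omega)$ is not RS.
\item[(b)] If $y^2\le\lambda$, and either $y\le3.9$ or $Q\ge1/3$, then
$(c,\omega)$ is RS.
\item[(c)] For each $\varepsilon\in(0,1)$ and all $c\ge c_0(\varepsilon)$, the
point $(c,\omega)$ is RS if $\omega\ge(1+\varepsilon)\log c$, and is not RS if
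$\omega\le(1-\varepsilon)\log c$.
\end{itemize}}
\medskip

By Eq.~(\ref{y}), the stability condition $y^2\le\lambda$ reads
\begin{equation}
c\le\sqrt\lambda+\frac{e^{\sqrt\lambda}-1}{\sqrt\lambda}.
\label{AT}
\end{equation}
The right side increases from the value $e$ at $\lambda=1$. The extra condition
in (b) is automatic for $c\le11.7$. Since $\rho$ is continuous in $\omega$ and
tends to $1$ as $\omega\to\infty$, we obtain the following picture.
\begin{itemize}
\item For $c\le e$, Eq.~(\ref{RS}) gives the exact rate at every density strictly
between the typical one and $1$.
\item For $e<c\le11.7$, let $t$ solve $c=t+(e^t-1)/t$. The formula holds exactly
for $\omega\ge2\log t$, which covers all densities in $[(t+\frac12)/c,1)$.
\item For large $c$ it covers all densities in $[(2+2\varepsilon)\log c/c,1)$,
because $y\le\omega+\log c$ (see below). The transition is at
$\lambda=c^{1+o(1)}$, far from the line (\ref{AT}), on which
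$\lambda\sim\log^2c$.
\end{itemize}

The original ensemble $G_{N,L}$ behaves in the same way. If $y>3.9$ and $Q<1/3$,
then $\bar c\ge c(1-Q^2)>10.4$. So for $\bar c\le10.4$, (v) holds exactly when
$y^2\le\lambda$. Moreover $y^2>\lambda$ implies $y>1$ and
$c>y+(e^y-1)/y\ge2y$, whence
$\bar c>c-(y^2-1)/(2y)>1+(e^y-1)/y>e$. The formula of Ref.~\cite{MZ} is thus
exact for every $\omega>0$ when $\bar c\le e$.

\medskip
We begin the proofs with some properties of $T$. Write $m_j$ for the $j$-th
moment of a signed measure, and set
\[
\beta_j=\frac{\kappa^j}{j(j-1)},\qquad
B(\nu,\nu')=\sum_{j\ge2}\beta_j\,m_j(\nu)\,m_j(\nu'),\qquad
V(\pi)=\frac1z\E\Lambda(Z).
\]
Since $\Lambda(1-\kappa x)=-\kappa x+\sum_{j\ge2}\beta_jx^j$, we have
\begin{equation}
\Sigma(\pi)=V(\pi)-V(\pi_*)+\frac c2\big[B(\pi_*,\pi_*)-B(\pi,\pi)\big].
\label{SigmaB}
\end{equation}
One more factor $1-\eta$ in $P$ changes $Z$ into $Z(1-\kappa\hat\eta\eta)$, where
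$\hat\eta=\lambda P/Z$. It therefore changes $\Lambda(Z)$ into
$Z\Lambda(1-\kappa\hat\eta\eta)$ plus a term affine in $\eta$. A difference $\nu$
of two elements of $\cM$ annihilates affine functions. The derivatives in the
direction $\nu$ are thus
\begin{equation}
V'(\pi)[\nu]=c\,B(T\pi,\nu),\qquad \Sigma'(\pi)[\nu]=c\,B(T\pi-\pi,\nu).
\label{grad}
\end{equation}
The set $\cM$ is weakly compact, and $V$, $B$, $\Sigma$, $T$ are continuous on
it. At a maximizer of $\Sigma$, take $\nu=T\pi-\pi$ in Eq.~(\ref{grad}). Then
$B(\nu,\nu)\le0$, so all moments of $\nu$ vanish and $T\pi=\pi$. This proves
(i)$\Leftrightarrow$(ii).

Write $\pi\preceq\pi'$ if $\int h\,d\pi\le\int h\,d\pi'$ for all continuous
convex $h$. The least and greatest elements of $\cM$ are $\delta_Q$ and $\pi_*$.
The map $T$ preserves this order. Indeed $(a,b)\mapsto(a+b)h(a/(a+b))$ is convex
when $h$ is, and $a=\lambda P$, $b=1-P$ are affine in each $\eta_i$.

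It is useful to describe $T$ in terms of the odds $r=\eta/(1-\eta)$. Define a
finite measure $\mu=\mu_\pi$ on $(0,\infty)$ by
$\mu(f)=c\int_{(0,1)}(1-\eta)f(r)\,\pi(d\eta)$. It determines $\pi\in\cM$,
vanishes only for $\pi=\pi_*$, and satisfies $\mu(r)\le y$. Let $(r_i)$ be a
Poisson process of intensity $\mu$, and put $X=\prod_i(1+r_i)-1$. Tilting the
Poisson process $(\eta_i)_{i\le D}$ by $P$ multiplies its intensity by $1-\eta$.
Hence, for $h,f\ge0$,
\begin{align}
\E[P\,h(1/P-1);P>0]&=e^{-y}\,\E h(X),\label{tilt}\\
\mu_{T\pi}(f)&=\frac y\lambda\,\E[Xf(\lambda/X);X>0].\label{odds}
\end{align}

We can now show that {\it (i) implies $y^2\le\lambda$}, which will also give
Theorem~2(a). Take $\eta_0$ with odds $\sqrt\lambda$, and let
$\nu=\delta_{\eta_0}-(1-\eta_0)\delta_0-\eta_0\delta_1$. For small $u>0$ we have
$\pi_*+u\nu\in\cM$. The configurations with a single Poisson point in
Eq.~(\ref{odds}) give
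$T(\pi_*+u\nu)=\pi_*+(y/\sqrt\lambda)\,u\nu+O(u^2)$ in total variation. By
Eq.~(\ref{grad}),
\[
\frac{d}{du}\Sigma(\pi_*+u\nu)=cu\Big(\frac y{\sqrt\lambda}-1\Big)B(\nu,\nu)
+O(u^2).
\]
If $y^2>\lambda$, the complexity therefore takes positive values.

In parts (I)--(III) we use the multigraph with a Poisson($cN/2$) number of edges
whose endpoints are independent and uniform. A vertex with a loop belongs to no
independent set. Both this multigraph and $G(N,c/N)$ arise, up to multiplicities,
from the same loopless multigraph by adding an independent Poisson($O(1)$) number
of edges. Thus $\E\lambda^\alpha$ changes only by a bounded factor. Let
$\sigma_u=1$ if the vertex $u$ lies in every maximum independent set, and
$\sigma_u=0$ otherwise. For all $u,v$, including $u=v$,
\begin{equation}
\alpha(G+uv)=\alpha(G)-\sigma_u\sigma_v .
\label{edge}
\end{equation}

\medskip
{\bf (I)} We prove that $\limsup\Phi_N\le\Phi$ always, with strict inequality if
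(i) fails. Fix $\pi\in\cM$ and $\theta\in(0,1]$. Put
$\lambda_\theta=\lambda^{1/\theta}$ and $\kappa_\theta=1-1/\lambda_\theta$. At
time $s\in[0,1]$ take Poisson($scN/2$) random edges and Poisson($(1-s)cN$) stubs.
A stub sits at a uniform vertex and carries a sample $\eta$ from $\pi$. It turns
into a loop with probability $\eta$, independently of the others. Let $\Xi$ be
the average of $\lambda_\theta^{\alpha}$ over these last choices only. Let
$\langle\cdot\rangle$ be the same average with the weight
$\lambda_\theta^\alpha/\Xi$.

By Eq.~(\ref{edge}), a new edge $uv$ multiplies $\Xi$ by
$1-\kappa_\theta\langle\sigma_u\sigma_v\rangle$. A new stub at $u$ multiplies it
by $1-\kappa_\theta\eta\langle\sigma_u\rangle$. Expand
$1-(1-\kappa_\theta x)^\theta=\sum_{j\ge1}a_jx^j$, where all $a_j\ge0$. Let
$q_j=N^{-1}\sum_u\sigma^1_u\cdots\sigma^j_u$ be the overlap of $j$ independent
samples from $\langle\cdot\rangle$. Differentiating the Poisson intensities,
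\[
\frac d{ds}\E\,\Xi^\theta
=\frac{cN}2\,\E\Big[\Xi^\theta\sum_ja_j\langle2m_j(\pi)q_j-q_j^2\rangle\Big]
\le\frac{cN}2\sum_ja_j\,m_j(\pi)^2\;\E\,\Xi^\theta .
\]
At $s=1$ we have $\Xi^\theta=\lambda^\alpha$. At $s=0$ the vertices are
independent. Therefore
\[
\frac1N\log\E\lambda^\alpha\le
\log\E\big(1+(\lambda_\theta-1)P\big)^\theta
+\frac c2\,\E\big[1-(1-\kappa_\theta\eta\eta')^\theta\big].
\]
At $\theta=1$ the right side equals $\Phi$, because $\E P=e^{-y}$. There we also
have $d\lambda_\theta/d\theta=-\omega\lambda$ and
$d\kappa_\theta/d\theta=-\omega/\lambda$, so its derivative is exactly
$\Sigma(\pi)$. If $\Sigma(\pi)>0$, a value of $\theta$ slightly below $1$ gives a
bound smaller than $\Phi$.

\medskip
{\bf (II)} Assume now (i). We shall prove $\liminf\Phi_N\ge\Phi$. Fix integers
$w\ge3$ and $R\ge2w$. Discarding fewer than $R$ vertices, we may take $N=Rn$.
Divide the vertices into blocks of size $n$ indexed by a ring of length $R$. Put
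$W_{ij}=(w-|i-j|)_+/w^2$, where $|i-j|$ is the distance on the ring. The
{\it coupled graph} has Poisson($cW_{ij}/n$) edges between any two vertices in
blocks $i$ and $j$, and loops at half the rate for $i=j$.

The matrix $W$ is doubly stochastic. It is positive semidefinite, being the
autocorrelation of a window of length $w$. Hence
$\sum_{ij}W_{ij}b_ib_j\ge R^{-1}(\sum_ib_i)^2$ for every vector $b$. Interpolate
the edge intensities linearly from the coupled graph to the uniform one, and let
$b_i$ be the mean of $\sigma$ in block $i$. By Eq.~(\ref{edge}), the derivative
of $\E\lambda^\alpha$ is
\[
\frac{c\kappa n}2\,\E\Big[\lambda^\alpha\Big(\sum_{ij}W_{ij}b_ib_j
-\frac1R\Big(\sum_ib_i\Big)^2\Big)\Big]\ge0 .
\]
It is therefore enough to prove the lower bound for the coupled graph.

Put $p_1=ye^{-y}/z=yQ/\lambda$ and $p_2=1-Q-p_1$. Note that
$\rho=Q+p_1/2<1$, that $cp_1=y^2/\lambda$, and that
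$zp_2=\Prob\{{\rm Poisson}(y)\ge2\}$. A {\it pattern} $\xi$ consists of a vertex
set $I$ and a family $M$ of disjoint pairs of vertices outside $I$. We require
that $I$ have $\lfloor Qn\rfloor$ vertices in each block. We also require that
$M$ have $\lfloor p_1nW_{ij}\rfloor$ pairs between blocks $i\ne j$ and
$\lfloor p_1nW_{ii}/2\rfloor$ pairs inside block $i$. Let $F$ be the set of
paired vertices, and $O$ the set of vertices outside $I\cup F$. The pattern is
{\it valid} for $G$ if
\begin{itemize}
\item no edge joins $I$ to $I\cup F$;
\item each pair of $M$ is joined by an edge;
\item each vertex of $O$ has at least two edges to $I$.
\end{itemize}
These conditions concern disjoint sets of vertex pairs, so they are independent.

Let $\cZ(G)$ be the number of valid patterns. By Stirling's formula, the number
of patterns times the probability of the second condition has logarithm
\[
N\Big[-Q\log Q-p_2\log p_2-\sum_jp_1W_{ij}\log(p_1W_{ij})
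+\frac12\sum_jp_1W_{ij}\log\frac{cp_1W_{ij}^2}{e}\Big]+o(N).
\]
The terms in $W_{ij}\log W_{ij}$ cancel. The first and third conditions
contribute $N[-cQ^2/2-cQp_1+p_2\log(zp_2)]+o(N)$. Substituting the values of $Q$
and $p_1$ gives
\begin{equation}
\frac1N\log\E\cZ\to\log z+\frac{yQ}2-\frac{p_1}2-\omega\rho=\Phi-\omega\rho .
\label{first}
\end{equation}

The {\it planted law} draws a uniform pattern $\xi$, and then draws the coupled
graph conditioned on the validity of $\xi$. Its graph marginal has density
$\cZ/\E\cZ$. Given $G$, the pattern is uniform among the valid ones, so its
conditional entropy is $H(\xi|G)=\E_{\rm pl}\log\cZ$. Jensen's inequality yields
\begin{equation}
\log\E\lambda^\alpha\ge\log\E_{\rm pl}\Big[\lambda^\alpha\frac{\E\cZ}{\cZ}\Big]
\ge\omega\,\E_{\rm pl}\,\alpha+\log\E\cZ-H(\xi|G).
\label{Jensen}
\end{equation}

We claim that $\E_{\rm pl}\,\alpha\ge\rho N-o(N)$. Denote by $\bar v$ the partner
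of $v\in F$. Define heights recursively, for $k=0,1,\dots$: we have $h(v)\le k$
if $h(\bar u)<k$ for every neighbor $u\in F\setminus\{\bar v\}$ of $v$. Put
$h(v)=\infty$ if there is no such $k$. In each pair containing a finite height,
choose one vertex of least height. Two chosen vertices $u,v$ cannot be adjacent,
since this would give $h(v)>h(\bar u)\ge h(u)$ and likewise $h(u)>h(v)$. The same
argument excludes loops. Together with $I$, the chosen vertices thus form an
independent set.

The edges inside $F$ other than those of $M$ are unconditioned. The recursion for
$h(v)$ therefore explores, as $n\to\infty$, a branching process with
Poisson($cp_1$) offspring. We saw that (i) implies $cp_1=y^2/\lambda\le1$, so
this process dies out. The expected number of vertices of infinite height is thus
$o(N)$, and the claim follows.

In view of Eqs.~(\ref{first}) and (\ref{Jensen}), it remains to prove
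\begin{equation}
\limsup_{n\to\infty}\frac1NH(\xi|G)\le C\Big(\frac2w+\frac wR\Big),
\label{entropy}
\end{equation}
with $C$ depending only on $c$ and $\omega$. Letting $R\to\infty$ and then
$w\to\infty$ will give (iii).

\medskip
{\bf (III)} We prove Eq.~(\ref{entropy}) by decoding the pattern. Explore the
planted graph from a uniform vertex of a given block. Give a vertex the mark $1$
if it is in $I$ or is the partner of its parent, and the mark $0$ otherwise. To
any fixed depth, the exploration converges to the following branching process.
The root has mark $1$ with probability $Q$. Every vertex has Poisson($c-y$)
children of mark $0$. A vertex of mark $1$ has no child of mark $1$. A vertex of
mark $0$ has a Poisson($y$) number of them, conditioned to be positive. The
children of a vertex in block $i$ lie in independent blocks with law
$W_{i\,\cdot}$.

To verify this, note that an exploration of bounded depth meets a cycle with
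probability $o(1)$, and check the offspring laws case by case.
\begin{itemize}
\item A vertex of $I$ has only neighbors in $O$. Their number is asymptotically
Poisson, with mean $y(1-e^{-y})/(zQ)=c-y$.
\item A vertex of $F\cup O$ has Poisson($c(1-Q)$) unconditioned edges to
$F\cup O$, and $c(1-Q)=c-y$. If it was reached from its partner, it has no other
children.
\item A vertex of $F\cup O$ which is the root, or was reached by an unconditioned
edge, is uniform in $F\cup O$ within its block. It has $k$ children of mark $1$
with probability proportional to $y^k/k!$, where $k=1$ corresponds to $F$ and
$k\ge2$ to $O$.
\item A vertex of $O$ reached from $I$ has $k\ge1$ further edges to $I$ with
probability proportional to $(k+1)y^{k+1}/(k+1)!$. This is the same law.
\end{itemize}

Equivalently, the root has Poisson($c$) children with independent Bernoulli($Q$)
marks, reweighted by $\lambda/z$ if all these marks are $0$ and by $1/z$
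otherwise. Its own mark is $1$ exactly in the first case. Suppose that data about
the subtree of child $i$ give posterior probability $\eta_i$ to the mark $1$,
starting from the prior $Q$. By Bayes' rule the posterior at the root is
$\lambda P/Z$, and the law of the data is reweighted by $Z/z$. Thus $T$ is the
exact recursion for the law of these posteriors.

Let $\xi_u$ record whether $u$ is in $I$, in $O$, or in $F$, and in the last case
its partner. Put $\epsilon=2/w$. Let $S$ consist of the blocks
$-w+1,\dots,0$ and of each other vertex independently with probability
$\epsilon$. Reveal $\xi_u$ for $u\in S$. Given $G$, the variable $\xi_u$ takes at
most $\deg(u)+2$ values, and degrees have bounded second moments. The revealed
data thus have conditional entropy at most $C(\epsilon+w/R)N$.

Consider the posterior of the mark of a vertex, computed from its subtree down to
depth $k$, where we stop at vertices of $S$ and read their marks. For a vertex in
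an unrevealed block $i$, its law obeys
\begin{equation}
\pi_i^{k+1}=T_\epsilon\Big(\sum_jW_{ij}\pi_j^k\Big),\qquad
T_\epsilon\pi=(1-\epsilon)T\pi+\epsilon\pi_* .
\label{DE}
\end{equation}
We start from $\pi_i^0=\delta_Q$ in these blocks, and $\pi^k_i=\pi_*$ in the
revealed ones. We show that $\pi_i^k\to\pi_*$ for every $i$.

By monotonicity of $T$, it suffices to do so for the recursion (\ref{DE}) on
$\mathbb Z$, with $\pi_i^k=\pi_*$ for $i\le0$. The ring dominates this system at
the positions $1,\dots,R-w$. On $\mathbb Z$, induction shows that $\pi_i^k$
increases with $k$ and decreases with $i$. The limits $\pi_i=\lim_k\pi_i^k$ and
$\pi_\infty=\lim_{i\to\infty}\pi_i$ exist, because all moments are monotone. Put
$\bar\pi_i=\sum_jW_{ij}\pi_j$. Then $T_\epsilon\bar\pi_i\preceq\pi_i$ for all
$i\in\mathbb Z$, with equality for $i\ge1$.

Let $V_\epsilon(\pi)=(1-\epsilon)V(\pi)+\epsilon cB(\pi_*,\pi)$. By
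Eq.~(\ref{grad}), its derivative in a direction $\nu$ is
$cB(T_\epsilon\pi,\nu)$. The measure $\bar\pi_i-\bar\pi_{i+1}$ has nonnegative
moments, and $T_\epsilon\pi\preceq\pi_i$ on the segment from $\bar\pi_{i+1}$ to
$\bar\pi_i$. Integrating along these segments and summing,
\begin{equation}
V_\epsilon(\pi_*)-V_\epsilon(\pi_\infty)\le
c\sum_{i\in\mathbb Z}B(\pi_i,\bar\pi_i-\bar\pi_{i+1}).
\label{shift}
\end{equation}
We bound the sum one moment at a time. Fix $j\ge2$, and let $x_i=m_j(\pi_i)$ and
$\Delta_i=x_i-x_{i+1}\ge0$. Then $x_i=x_\infty+\sum_{k\ge i}\Delta_k$ and
$\sum_i\Delta_i=Q-x_\infty$. Symmetry of $W$ gives
$\sum_{i\le k}W_{il}+\sum_{i\le l}W_{ik}=1+W_{kl}\le1+1/w$. Hence
\[
\sum_ix_i\sum_lW_{il}\Delta_l
=x_\infty(Q-x_\infty)+\sum_{k,l}\Delta_k\Delta_l\sum_{i\le k}W_{il}
\le\frac{Q^2-x_\infty^2}2+\frac{(Q-x_\infty)^2}{2w}.
\]
Multiply by $\beta_j$, sum over $j$, and insert the result in Eq.~(\ref{shift}).
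Using Eq.~(\ref{SigmaB}) we arrive at
\begin{equation}
(1-\epsilon)\,\Sigma(\pi_\infty)\ge\frac c2\Big(\epsilon-\frac1w\Big)
B(\pi_*-\pi_\infty,\pi_*-\pi_\infty).
\end{equation}
The left side is at most $0$ by (i), and $\epsilon>1/w$. So $\pi_\infty=\pi_*$,
and therefore $\pi_i=\pi_*$ for all $i$.

Since $0<Q<1$, the mark of a vertex can now be read from its subtree with an
error probability that tends to $0$ with the depth, for either value of the mark.
The marks of the children of the root $u$ determine $\xi_u$. If none is $1$ then
$u\in I$, if exactly one is $1$ then that child is the partner, and otherwise
$u\in O$. For every $\delta>0$ and large $n$, we can thus estimate $\xi_u$ from
$G$ and the revealed data with error probability at most $\delta$. Its
conditional entropy is then at most the entropy of the error indicator plus
$\E[\log(\deg(u)+2);\text{error}]$. By the Cauchy--Schwarz inequality this tends
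to $0$ with $\delta$. Summing over $u$ and adding the entropy of the revealed
data proves Eq.~(\ref{entropy}). Together with (I), this gives
(i)$\Leftrightarrow$(iii).

\medskip
We return to $G(N,c/N)$ to finish Theorem 1. If (i) fails, then
$\limsup\Phi_N<\Phi$. Statement (iv) then fails by Markov's inequality. Statement
(v) fails because the graph has $L$ edges with probability $e^{-NJ+o(N)}$, and is
uniform given this number.

Suppose instead that (iii) holds, and tilt the law of $G$ by $\lambda^\alpha$.
By (I), the tilted mean of $e^{h\alpha}$ is at most
$\exp\{N[\Phi(\omega+h)-\Phi(\omega)]+o(N)\}$, for small $h$ of either sign.
Hence $\alpha/N\to\partial_\omega\Phi=\rho$ in tilted probability. For each small
$\delta>0$ it follows that
$\Prob\{\alpha\ge k\}\ge e^{-N(\psi+\omega\delta)-o(N)}$, where
$k=\lceil(\rho-\delta)N\rceil$. Let $l=\lceil\delta N\rceil$. By symmetry, the
first $N-l$ vertices contain an independent set of size $k$ with probability at
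least $\Prob\{\alpha\ge k\}\binom{N-l}k/\binom Nk$. Independently, the last $l$
vertices are isolated with probability at least $(1-c/N)^{lN}$. Both extra
factors are $e^{-O(\delta)N}$, since $\rho<1$. This gives the lower bound on the
probability in (iv), and Markov's inequality gives the upper bound.

Similarly, a weight $e^{h}$ per edge replaces $c$ by $ce^h$, with normalization
$e^{Nc(e^h-1)/2+O(1)}$. The same argument shows that the tilted number of edges,
divided by $N$, converges to $c/2+c\,\partial_c\Phi=\bar c/2$. So the lower bound
in (v) holds for some sequence $L'=L+o(N)$. It holds for $L$ too, because one
edge changes $\alpha$ by at most one. The upper bound follows by conditioning on
the number of edges. Theorem 1 is proved, and with it Theorem 2(a).

\medskip
We turn to Theorem 2(b), and show that $\pi_*$ is then the only fixed point.
Suppose that $f$ is bounded, positive on $(0,\infty)$, zero at $0$, concave as a
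function of $\log(1+x)$, and satisfies
\begin{equation}
y\,\frac{f(u)}u\le f(\lambda/u)\qquad\text{for all }u>0 .
\label{Lyap}
\end{equation}
At a fixed point, Eqs.~(\ref{odds}) and (\ref{Lyap}) give $\mu(f)\le\E f(X)$.
Concavity gives $f(X)\le\sum_if(r_i)$, and this sum has mean $\mu(f)$. If
$\mu\ne0$ the sum is unbounded, so the last inequality is strict with positive
probability. This is a contradiction. It therefore suffices to exhibit $f$.

First let $y\le3.9$, so that $\log(1+y)\le2y/(1+y)$. Take
\[
f(x)=\log(1+x)\quad(x\le y),\qquad f(x)=\frac xy\log(1+y^2/x)\quad(x\ge y).
\]
This function is increasing and obeys $yf(u)/u=f(y^2/u)$. Thus Eq.~(\ref{Lyap})
follows from $y^2\le\lambda$. The slope does not increase at $x=y$, precisely
because $\log(1+y)\le2y/(1+y)$. For $x>y$, the second derivative with respect to
$\log(1+x)$ has the sign of
\[
K(u)=\log(1+u)-\frac u{1+u}-\Big(1+\frac u{y^2}\Big)\frac{u^2}{(1+u)^2},
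\qquad u=\frac{y^2}x\in(0,y).
\]
We have $K(0)=0$ and $K(y)=\log(1+y)-2y/(1+y)\le0$. The derivative $K'(u)$ has
the sign of $u-1-u(3+u)/y^2$. For $y\le3$ this is at most $-(u-3)^2/9$. For $y>3$
it is a concave quadratic, negative at $0$ and positive at $y$, so $K$ first
decreases and then increases. In both cases $K\le0$ on $[0,y]$, as required.

Next let $y\ge3.9$ and $Q\ge1/3$. By Eq.~(\ref{y}), $\lambda\ge(e^y-1)/2$. Take
$f(x)=\min\{\log(1+x),y\}$. The left side of Eq.~(\ref{Lyap}) is at most $y$,
which settles $u\le1/2$. For $u\ge1/2$ it suffices to prove
\[
yf(u)\le u\log\Big(1+\frac{e^y-1}{2u}\Big).
\]
The right side increases with $u$, so we may assume $u\le e^y-1$, where
$f(u)=\log(1+u)$. At fixed $u$ the right side is convex in $y$ and vanishes at
$y=0$, so its ratio to $y$ is nondecreasing. We may thus take
$y=\max\{3.9,\log(1+u)\}$. If $y=\log(1+u)$, the claim is
$y^2\le(e^y-1)\log(3/2)$, which holds for $y\ge3.9$.

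In the remaining case it is enough to check $3.9\log(1+u)\le u\log(1+24/u)$ on
$[1/2,49]$. The right side is concave. On $[1/2,2]$, $[2,10]$ and $[10,49]$,
bound the left side by its tangent at $1$, $4$ and $24$ respectively. At
$u=1/2,2,10,49$ the relevant tangents are below $1.8,\,4.8,\,11,\,16.5$, while
the right side is above $1.9,\,5.1,\,12.2,\,19.5$. This proves (b).

\medskip
For Theorem 2(c) we estimate the complexity itself. Put
$d_j=c(Q-m_j(\pi))\in[0,y]$ and
\[
g(x)=\omega-\Big(1+\frac x\lambda\Big)\log\frac{\lambda+x}{1+x}.
\]
Equations (\ref{SigmaB}) and (\ref{tilt}) give, for every $\pi\in\cM$,
\begin{equation}
\frac{\Sigma(\pi)}Q=\sum_{j\ge2}\beta_j\Big(d_j-\frac{d_j^2}{2y}\Big)-\E g(X).
\label{large}
\end{equation}
By Eq.~(\ref{y}), $ye^y\ge c$, so $y\to\infty$ with $c$, uniformly in $\omega$.
Also $e^y\le\lambda c/y$, so $y\le\omega+\log c$ for large $c$.

Suppose $\omega\le(1-\varepsilon)\log c$. By (a) we may assume $\lambda\ge y^2$,
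so that $\sum_j\beta_j\to1$. We have $y\le2\log c$, hence $Q\to0$, and
Eq.~(\ref{y}) gives $y\ge\omega+(1-o(1))\log c$. Since $g\le\omega$,
Eq.~(\ref{large}) yields
$\Sigma(\delta_Q)/Q\ge\frac y2(1-Q^2)\sum_j\beta_j-\omega>0$ for large $c$. The
point is not RS.

Suppose finally that $\omega\ge(1+\varepsilon)\log c$. Then
$\omega\ge(\frac12+\delta)y$, with $\delta=\varepsilon/(4+2\varepsilon)$. Let
$\pi$ be a fixed point. Put $Y=\log(1+X)$, $a=(1+\delta)y/2$ and
\[
s=\E Y=\mu(\log(1+r))=\sum_{j\ge2}\frac{d_j}{j(j-1)}\le y .
\]
Split the Poisson points according to whether $\log(1+r)$ exceeds $10\log y$, and
use $\mu(r)\le y$. For large $y$ this gives
\begin{equation}
{\rm Var}\,Y=\mu(\log^2(1+r))\le10s\log y+y^{-8}.
\label{var}
\end{equation}

{\it If $s\le y/4$, then $\pi=\pi_*$.} Indeed, apply Eq.~(\ref{odds}) to
$\log(1+r)$ and use $\log(1+v)\le\min\{v,\sqrt v\}$. We get
\[
s\le y\,\E\min\{1,\sqrt{X/\lambda}\}\le y\,\Prob\{Y>a\}+ye^{-\delta y/4}
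\le\frac{16}y\,{\rm Var}\,Y+ye^{-\delta y/4}.
\]
By Eq.~(\ref{var}) this forces $s\le1/(4y)$ for large $y$. Now put
$A=\mu(\min\{r,1\})\le2s$ and $A'=\mu(\min\{r,\lambda\})$. We have
$\min\{X,1\}\le2\sum_i\min\{r_i,1\}$ and
$\min\{X,\lambda\}\le\prod_i(1+\min\{r_i,\lambda\})-1$. Equation (\ref{odds})
therefore gives
\[
A'=y\,\E\min\{X,1\}\le2yA,\qquad
A=\frac y\lambda\E\min\{X,\lambda\}\le\frac y\lambda(e^{A'}-1).
\]
The first relation shows that $A'\le1$. The two together give
$A'\le4y^2A'/\lambda$. Since $\lambda>4y^2$ for large $y$, we conclude that
$A'=0$, that is $\mu=0$.

{\it If $s>y/4$, then $\Sigma(\pi)<0$.} The function $g$ is increasing, because
$\lambda g'(x)=v-1-\log v$ with $v=(\lambda+x)/(1+x)$. Moreover
\[
g(x)\ge\log(1+x)-\log(1+x/\lambda)-\frac x\lambda\log(1+\lambda/x)
\ge\log(1+x)-2\sqrt{x/\lambda}.
\]
Thus $g(X)\ge\min\{Y,a\}-2e^{-\delta y/4}$. The weights $1/[j(j-1)]$ dominate
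$\beta_j$ and sum to $1$. By Jensen's inequality, the sum in Eq.~(\ref{large}) is
then at most $s-s^2/(2y)$. Hence
\[
\frac{\Sigma(\pi)}Q\le(s-a)_+-\frac{s^2}{2y}+\sqrt{{\rm Var}\,Y}+2e^{-\delta y/4}
\le-\min\Big\{\frac1{32},\frac\delta2\Big\}\,y+O(\sqrt{y\log y}),
\]
which is negative for large $y$. So (ii) holds, and Theorem 2 is proved.

\medskip
The static rate function used in the restart analysis of Ref.~\cite{MZ} is thus
exact precisely where survey propagation finds no positive complexity. Up to mean
degree $11.7$ local stability decides the question, while at large degree it does
not. We have not located the degree at which this changes, nor computed the rate
outside the RS region, and covers larger than typical are not treated here. The
proof used two features of the problem: the cost (\ref{edge}) of a new constraint
is a positive semidefinite kernel, and clusters can be planted. It is natural to
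ask whether it extends to coloring and to satisfiability.

\end{document}
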